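\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Coro}{Corollary}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\Mc}{\widehat{\mathbf{M}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ray}{\mathcal{L}}
\DeclareMathOperator{\tr}{Tr}

\begin{document}

\title{A Short Proof of Existence and Uniqueness for the Generalized Gaussian Scatter Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multivariate generalized Gaussian distribution (MGGD) is a common model for heavy-tailed signals and images. For a shape parameter $\beta\in(0,1)$, Pascal, Bombrun, Tourneret and Berthoumieu proved that the fixed point equation for its scatter matrix has exactly one solution up to scale, and that this solution maximizes the likelihood. This paper derives the whole theorem from one inequality, which follows from the concavity of $t\mapsto t^\beta$. The inequality bounds an increasing sequence of matrices, whose limit solves the equation. Together with the arithmetic-geometric mean inequality, it then gives optimality and uniqueness in a single step. The proof uses no differentiation, no study of singular matrices, no geodesic convexity and no fixed point theorem. The observations only have to be nonzero and to span the space. Convergence of the fixed point algorithm is also proved, with an explicit rate.
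\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{G}{eneralized} Gaussian distributions go back to Subbotin \cite{Subbotin}. Their multivariate versions (MGGDs) form a family of elliptical distributions whose tails are governed by a shape parameter $\beta$ \cite{Gomez}. In image processing they describe, for instance, the joint statistics of the wavelet coefficients of color textures \cite{Verdoolaege}.

Such applications need an estimate of the scatter matrix. Its maximum likelihood estimator (MLE) is given implicitly by a fixed point (FP) equation. For $\beta\in(0,1)$, Pascal \emph{et al.} \cite[Th.~III.1]{PBTB} showed that the solutions of this equation form one half-line, on which the profile likelihood is maximal. Their proof extends the likelihood to singular matrices, applies Lagrange's theorem, and studies the orbits of the FP map with the help of \cite{Pascal08}.

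Other proofs are available. One group belongs to the theory of M-estimators \cite{KT,Ollila}, in which uniqueness is now usually derived from geodesic convexity \cite{ZWG,DPS}. Contraction in the Thompson metric is used in \cite{SH}. A second group concerns the same equation under another name, since it defines the $\ell_{2\beta}$ Lewis weights of the data \cite{Lewis,SZ,CP,LS,Padmanabhan}. The shortest complete proof known to us is obtained from Cohen and Peng \cite{CP}. It consists of two independent arguments. A contraction estimate and Banach's theorem give a unique FP, while compactness and Lagrange multipliers show that this FP is a maximizer.

The contribution of this paper is a proof in which one elementary inequality does the work of both arguments. Two of its ideas are borrowed. The first comes from convex geometry, where an isotropy condition is shown to imply optimality by inequalities between means. This is done by Giannopoulos and Papadimitrakis \cite{GP} for Petty's minimal surface area position, which corresponds to $\beta=1/2$, and by Lutwak, Yang and Zhang \cite{LYZ} for general exponents. The second is the construction of an FP by a monotone iteration, a standard device for scatter equations (see \cite{ABP} for a recent instance). What we have not seen elsewhere is the link between the two: the inequality that certifies optimality needs only \emph{one side} of the FP equation. It therefore holds all along an increasing iteration and forces it to converge.

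Section~\ref{sec:formulation} recalls the estimation problem and Section~\ref{sec:main} states the theorems. Section~\ref{sec:outline} reduces them to four propositions, each proved in full in a short appendix. Section~\ref{sec:comparison} compares the argument with earlier ones, and Section~\ref{sec:conclusion} concludes.

\section{Problem formulation}
\label{sec:formulation}

\subsection{Definitions}

Let $\D$ be the set of real symmetric positive definite $p\times p$ matrices. The MGGD with scatter matrix $\bM\in\D$, scale $m>0$ and shape $\beta$ has density
\begin{equation*}
\frac{c_{p,\beta}}{m^{p/2}\,|\bM|^{1/2}}
\exp\left(-\frac{(\bx^T\bM^{-1}\bx)^\beta}{2m^\beta}\right),
\qquad \bx\in\R^p,
\end{equation*}
where $|\bM|$ is the determinant and $c_{p,\beta}$ is a constant. Throughout, $\beta\in(0,1)$ is fixed, and the observations $\chi=(\bx_1,\dots,\bx_N)$ satisfy the following assumption.
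\begin{itemize}
\item $(H_0)$: the vectors $\bx_i$ are nonzero and span $\R^p$.
\end{itemize}

\subsection{Scatter estimation for known $\beta$}

For $\bM\in\D$, put $y_i(\bM)=\bx_i^T\bM^{-1}\bx_i>0$ and
\begin{equation}\label{eq:ST}
S(\bM)=\sum_{i=1}^N y_i(\bM)^\beta,\qquad
T(\bM)=\sum_{i=1}^N \frac{\bx_i\bx_i^T}{y_i(\bM)^{1-\beta}}.
\end{equation}
By $(H_0)$, $T$ is a continuous map from $\D$ to $\D$. For independent observations, maximizing the likelihood over $m$ leaves a constant multiple of $F_\chi(\bM)^{N/2}$, where
\begin{equation}\label{eq:F}
F_\chi(\bM)=|\bM|^{-1}S(\bM)^{-p/\beta}.
\end{equation}
The FP equation of \cite{PBTB} is $f_\chi(\bM)=\bM$, where, with $y_i=y_i(\bM)$,
\begin{equation}\label{eq:f}
f_\chi(\bM)=\sum_{i=1}^N
\frac{p\,\bx_i\bx_i^T}{y_i+y_i^{1-\beta}\sum_{j\ne i}y_j^\beta}
=\frac{p}{S(\bM)}\,T(\bM).
\end{equation}
The functions $S$, $T$, $F_\chi$ and $f_\chi$ are positively homogeneous of degrees $-\beta$, $1-\beta$, $0$ and $1$, respectively.

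\begin{rem}
In \cite{PBTB}, any $p$ of the observations are assumed to be linearly independent, with $N\ge p$ understood. This implies $(H_0)$. The spanning condition, which also appears in \cite{ZWG}, cannot be removed: without it $T(\bM)$ is always singular, so there is no FP in $\D$.
\end{rem}

\section{Statements of the main results}
\label{sec:main}

\subsection{Notations}

We write $\bI$ for the identity matrix, $\|\cdot\|$ for the Frobenius norm and $\Ray_{\bM}=\{c\bM: c>0\}$. The relation $\bM\le\bQ$ means that $\bQ-\bM$ is positive semidefinite. Three textbook facts are used \cite{HJ}.
\begin{itemize}
\item (F1) If $\bM,\bQ\in\D$ and $\bM\le\bQ$, then $\bQ^{-1}\le\bM^{-1}$.
\item (F2) A bounded nondecreasing sequence of symmetric matrices converges, since its quadratic forms do.
\item (F3) For $\bM,\bQ\in\D$, the matrix $\bQ^{-1}\bM$ is similar to $\bM^{1/2}\bQ^{-1}\bM^{1/2}\in\D$. Its eigenvalues are thus positive, and they are all equal if and only if $\bQ\in\Ray_{\bM}$.
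\end{itemize}

\subsection{Contributions}

Our main object is a new proof of the following statement, which contains \cite[Th.~III.1]{PBTB}.

\begin{Thm}\label{th:main}
Let $\beta\in(0,1)$ and assume $(H_0)$. There is a matrix $\Mc\in\D$ with $\|\Mc\|=1$ such that the set of FPs of $f_\chi$ and the set of global maximizers of $F_\chi$ on $\D$ are both equal to $\Ray_{\Mc}$. In particular, for each $\alpha>0$, the only FP of norm $\alpha$ is $\alpha\Mc$.
\end{Thm}

For completeness, we also recover the algorithmic results \cite[Th.~III.2, Cor.~III.1]{PBTB}. They play no part in the proof of Theorem~\ref{th:main}.

\begin{Thm}\label{th:conv}
Under the same assumptions, let $\bM_0\in\D$ and $\bM_{k+1}=f_\chi(\bM_k)$. Then $\bM_k$ tends to a matrix $\bM_\infty\in\Ray_{\Mc}$, and
\begin{equation}\label{eq:rate}
\kappa^{-(1-\beta)^k}\,\bM_\infty\le\bM_k\le\kappa^{(1-\beta)^k}\,\bM_\infty ,
\end{equation}
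where $\kappa$ is the ratio of the largest to the smallest eigenvalue of $\Mc^{-1}\bM_0$.
\end{Thm}

\begin{Coro}\label{cor:norm}
The normalized iterates $\bM'_0=\bM_0/\tr(\bM_0)$ and $\bM'_{k+1}=f_\chi(\bM'_k)/\tr[f_\chi(\bM'_k)]$ satisfy $\bM'_k=\bM_k/\tr(\bM_k)$ and tend to $\Mc/\tr(\Mc)$.
\end{Coro}

\section{Proof outline}
\label{sec:outline}

\subsection{Proof of Theorem~\ref{th:main}}

The argument rests on the following inequality, proved in Appendix~\ref{app:key}.

\begin{Prop}\label{pro:key}
Let $\bM,\bQ\in\D$, and let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\bQ^{-1}\bM$. If $\bM\le T(\bM)$, then
\begin{equation}\label{eq:key}
\lambda_1^\beta+\dots+\lambda_p^\beta\le S(\bQ).
\end{equation}
\end{Prop}

With $\bQ$ fixed, \eqref{eq:key} is an upper bound on $\bM$. This gives existence (Appendix~\ref{app:exist}).

\begin{Prop}\label{pro:exist}
The map $f_\chi$ has an FP in $\D$.
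\end{Prop}

With $\bM$ fixed, \eqref{eq:key} is an upper bound on the likelihood of $\bQ$. This gives optimality (Appendix~\ref{app:max}).

\begin{Prop}\label{pro:max}
If $\bM$ is any FP of $f_\chi$, then the set of global maximizers of $F_\chi$ is $\Ray_{\bM}$.
\end{Prop}

By Proposition~\ref{pro:exist} and homogeneity, there is a half-line $\Ray_{\Mc}$ of FPs with $\|\Mc\|=1$. By Proposition~\ref{pro:max}, it is the set of maximizers of $F_\chi$. By the same proposition every FP is a maximizer, so there is no other FP. This proves Theorem~\ref{th:main}.

\subsection{Proof of Theorem~\ref{th:conv}}

Here we use the known contraction estimate of \cite{SH,CP}, in a form that also controls the scale of the iterates (Appendix~\ref{app:conv}).

\begin{Prop}\label{pro:conv}
If $a\Mc\le\bM\le b\Mc$ with $0<a\le b$, then $a'\Mc\le f_\chi(\bM)\le b'\Mc$ for some $a',b'$ such that
\begin{equation*}
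a\le a'\le b'\le b,\qquad b'/a'=(b/a)^{1-\beta}.
\end{equation*}
\end{Prop}

Let $a_0\le b_0$ be the extreme eigenvalues of $\Mc^{-1}\bM_0$, so that $a_0\Mc\le\bM_0\le b_0\Mc$. Proposition~\ref{pro:conv} produces nested intervals $[a_k,b_k]$ with
\begin{equation*}
a_k\Mc\le\bM_k\le b_k\Mc,\qquad b_k/a_k=\kappa^{(1-\beta)^k}\to1 .
\end{equation*}
They shrink to a point $c>0$. Since $a_k\le c\le b_k$, \eqref{eq:rate} holds with $\bM_\infty=c\Mc$, which proves Theorem~\ref{th:conv}. Corollary~\ref{cor:norm} follows by induction on $k$, because $f_\chi$ is homogeneous of degree one.

\begin{rem}
The factor $1-\beta$ cannot be improved in general. If $N=p\ge2$ and the $\bx_i$ form the canonical basis, then $T(\bM)=\bM^{1-\beta}$ for diagonal $\bM$, and $\Mc\in\Ray_{\bI}$. For diagonal $\bM_0$, the condition number of $\bM_k$ is exactly $\kappa^{(1-\beta)^k}$.
\end{rem}

\section{Comparison with earlier proofs}
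\label{sec:comparison}

Table~\ref{tab:comp} lists the tools used for the three assertions of Theorem~\ref{th:main}. Each of the earlier proofs in the table shows that a maximizer exists, relates it to the FP equation by differentiation, and obtains uniqueness from a separate structure: superadditivity, geodesic convexity or a contracting metric. In particular, contraction alone does not prove the theorem, because it says nothing about $F_\chi$.

\begin{table*}[t]
\caption{Tools used to prove Theorem~\ref{th:main}.}
\label{tab:comp}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{2.7cm}|p{4.3cm}|p{4.3cm}|p{4.3cm}|}
\hline
Proof & Existence & Uniqueness & The FP is a maximizer\\
\hline
Pascal \emph{et al.} \cite{PBTB} & Extension of $F_\chi$ to singular matrices, compactness & Superadditivity of $f_\chi$, orbit analysis from \cite{Pascal08} & Matrix gradient, Lagrange multiplier\\
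\hline
Zhang \emph{et al.} \cite{ZWG} & Quoted existence theorem for M-estimators & Geodesic convexity and its equality case & Stationarity of the likelihood\\
\hline
Cohen and Peng \cite{CP} & \multicolumn{2}{p{9cm}|}{Contraction of the logarithms of the weights, Banach's theorem (Lemma~3.2 and Corollary~3.4)} & Compactness, matrix gradients, Lagrange multiplier (Lemma~4.1)\\
\hline
This paper & Inequality \eqref{eq:key} along an increasing sequence & \multicolumn{2}{p{9cm}|}{Inequality \eqref{eq:key} and the arithmetic-geometric mean inequality}\\
\hline
\end{tabular}
\end{table*}

The present proof goes directly from the FP equation to the set of maximizers. It never has to show beforehand that the supremum is attained, it computes no gradient, and it needs no separate uniqueness argument. The direction of the iteration also matters. A decreasing iteration, such as the one used for $t$-distributions in \cite{ABP}, requires a proof that its limit is nonsingular. For an increasing iteration this is automatic, and the upper bound needed instead is already given by \eqref{eq:key}.

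The methods of \cite{ZWG,CP} also apply when $\beta>1$. Ours uses the concavity of $t^\beta$ and the monotonicity of $T$, and is not claimed for such $\beta$, which lie outside the theorem of \cite{PBTB}.

\section{Conclusion}
\label{sec:conclusion}

For every $\beta\in(0,1)$, the existence, uniqueness and optimality of the MGGD scatter estimator follow from the single inequality \eqref{eq:key}. Read as a bound on $\bM$, it makes an increasing iteration converge to a solution of the FP equation. Read as a bound on the likelihood of $\bQ$, it shows that the half-line through any solution is exactly the set of maximizers.

\appendices

\section{Proof of Proposition~\ref{pro:key}}
\label{app:key}

Let $\bu_1,\dots,\bu_p$ be orthonormal eigenvectors of $\bM^{1/2}\bQ^{-1}\bM^{1/2}$ for the eigenvalues $\lambda_1,\dots,\lambda_p$. The vectors $\bv_j=\bM^{-1/2}\bu_j$ satisfy
\begin{equation*}
\bM^{-1}=\sum_j\bv_j\bv_j^T,\quad
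\bQ^{-1}=\sum_j\lambda_j\bv_j\bv_j^T,\quad
\bv_j^T\bM\bv_j=1 .
\end{equation*}
Write $y_i=y_i(\bM)$. By the first identity, for each $i$ the weights $(\bv_j^T\bx_i)^2/y_i$ sum to one over $j$. The second identity and the concavity of $t\mapsto t^\beta$ give
\begin{align*}
S(\bQ)&=\sum_i y_i^\beta\bigg(\sum_j\frac{(\bv_j^T\bx_i)^2}{y_i}\,\lambda_j\bigg)^{\beta}\\
&\ge\sum_i y_i^\beta\sum_j\frac{(\bv_j^T\bx_i)^2}{y_i}\,\lambda_j^\beta
=\sum_j\lambda_j^\beta\;\bv_j^T\,T(\bM)\,\bv_j .
\end{align*}
Finally, $\bv_j^T\,T(\bM)\,\bv_j\ge\bv_j^T\bM\bv_j=1$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{pro:exist}}
\label{app:exist}

By (F1) and $\beta<1$, each coefficient $y_i(\bM)^{\beta-1}$ in \eqref{eq:ST} is nondecreasing in $\bM$, so $T$ preserves the order. Choose $\varepsilon>0$ with $\varepsilon^\beta\bI\le T(\bI)$, and set $\bP_0=\varepsilon\bI$ and $\bP_{k+1}=T(\bP_k)$. Then $\bP_1=\varepsilon^{1-\beta}T(\bI)\ge\bP_0$, and by induction
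\begin{equation*}
\bP_k\le\bP_{k+1}=T(\bP_k)\qquad\text{for all }k\ge0 .
\end{equation*}
By \eqref{eq:key} with $\bQ=\bI$, the eigenvalues of $\bP_k$ are at most $S(\bI)^{1/\beta}$. By (F2), $\bP_k$ tends to some $\bP\ge\varepsilon\bI$, and $T(\bP)=\bP$ by continuity. Hence $S(\bP)=\tr[\bP^{-1}T(\bP)]=p$, and \eqref{eq:f} gives $f_\chi(\bP)=\bP$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{pro:max}}
\label{app:max}

By homogeneity, we may rescale the FP $\bM$ so that $S(\bM)=p$. Then $T(\bM)=\bM$ by \eqref{eq:f}. For any $\bQ\in\D$, \eqref{eq:F} and \eqref{eq:key} give
\begin{equation*}
\left(\frac{F_\chi(\bQ)}{F_\chi(\bM)}\right)^{\beta/p}
=\frac{|\bQ^{-1}\bM|^{\beta/p}}{S(\bQ)/p}
\le\frac{\big(\prod_j\lambda_j^\beta\big)^{1/p}}{\frac1p\sum_j\lambda_j^\beta}
\le1 .
\end{equation*}
The last step is the arithmetic-geometric mean inequality. It is strict unless all the $\lambda_j$ are equal, that is, by (F3), unless $\bQ\in\Ray_{\bM}$. On that half-line, $F_\chi$ is constant. \hfill$\blacksquare$

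\section{Proof of Proposition~\ref{pro:conv}}
\label{app:conv}

By (F1), $a\le y_i(\Mc)/y_i(\bM)\le b$ for all $i$. Comparing the sums \eqref{eq:ST} term by term, we obtain
\begin{gather*}
a^{1-\beta}\,T(\Mc)\le T(\bM)\le b^{1-\beta}\,T(\Mc),\\
t:=S(\Mc)/S(\bM)\in[a^\beta,b^\beta].
\end{gather*}
Multiply the first line by $p/S(\bM)=tp/S(\Mc)$ and use $f_\chi(\Mc)=\Mc$. The claim follows with $a'=ta^{1-\beta}$ and $b'=tb^{1-\beta}$. \hfill$\blacksquare$

\end{document}
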